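# Weight Decay Can Make HiResCAM See through the Walls of a Shallow CNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most CAM-based methods can highlight regions that a model cannot see. HiResCAM is the known exception when the region is hidden by masking weights. In this paper, we show that it can fail when the wall is learned. We study bias-free CNNs with one convolutional ReLU layer, no pooling, and a linear head. We construct a finite training set, with real-valued targets, on which every minimum-norm interpolant with at least four channels ignores the lower half of every image. On a uniform image, its HiResCAM and LayerCAM maps for one class nevertheless lie almost entirely in that half. We also determine how deep this can go. With $k\times k$ filters and $C\ge36$ outputs, the root-mean-square depth of the weights of the class with the largest head can reach $(k-1)\sqrt C/9$ pixels behind the wall. It never exceeds $2(k-1)\sqrt C$ in a network that ignores the hidden region and has minimal norm over all widths.

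## 1 Introduction

Saliency maps are among the most common ways of explaining an image classifier after training. Their users expect a highlighted region to have some bearing on the prediction. For convolutional networks, the usual choices are class activation maps [1], GradCAM [2], and their variants, most of which give one coefficient to each activation map.

Taimeskhanov, Sicre and Garreau [3] put this expectation to a direct test. They build a wall by setting to zero the dense weights attached to the lower part of the activation maps. They prove that, at initialization, GradCAM is positive in expectation behind the wall, and they observe the same failure for seven methods on a trained network. Only HiResCAM [4] passes. It multiplies each activation by its own gradient, and masking makes that gradient zero. LayerCAM [5], which they leave for future work, has the same protection.

This suggests that the problem is confined to global coefficients. However, a network can ignore a region without being masked, since the contributions of overlapping windows can cancel. One might hope that weight decay removes such useless weights. We show the opposite for a shallow CNN and a suitable regression task: **minimizing the norm can force these weights to appear, although a masked network computes exactly the same function.** HiResCAM and LayerCAM then highlight cells whose entire receptive field is ignored by the model. The proportion of the map behind the wall can be arbitrarily close to its maximal value $1$.

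### 1.1 Related work

Draelos and Carin [4] prove that, with a single dense layer, the HiResCAM scores before rectification add up to the logit. Our networks satisfy this identity. What fails is the inference that a highlighted location influences the output. Zhang and Günther [6] point out that large receptive fields make up-sampled maps misleading. In our example the highlighted cells can be many receptive fields away from every relevant pixel.

Several works alter explanations while preserving predictions, by editing the network [7] or by fine-tuning it with an adversarial loss [8]. Lerma and Lucas [9], and Setpal and Liu [10] for HiResCAM, exploit the invariance of the softmax under a common shift of the logits. Schaffer, Manor and Michaeli [11] give toy transformers with equal logits and different patch maps. These results show that a misleading model *exists* among equally accurate ones. We show that an ordinary regularized objective can have *only* misleading minimizers, and we give a matching limit on the depth of the effect.

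Our proofs build on the study of weight decay. Rescaling units turns the squared norm into a group penalty [12], which encourages outputs to share neurons [13]. Nakhleh, Shenouda and Nowak [14] show that, with many outputs, each one pays an approximately quadratic price for shared neurons. Our example relies on this mechanism. Minimum-norm linear CNNs are studied in [15]. We prove optimality with a dual certificate, a standard device in sparse recovery [16] and in convex formulations of ReLU training [17]. Recovering a brightness by summing local contrasts along a path goes back to Retinex [18].

### 1.2 Organization of the paper

Section 2 describes the model and states the two theorems. Section 3 constructs the network and the dataset behind the first one. We conclude in Section 4. The proofs are in the Appendix.

## 2 Mathematical description

### 2.1 A simple CNN

We use the model of [3] with one dense layer, no pooling, and $C$ outputs, called classes. An image is an element $\xi\in[0,1]^\Omega$, where $\Omega\subset\mathbb Z^2$ is a rectangle whose rows are numbered downwards. Fix $k\ge2$. A *cell* is a point $p$ whose window $p+\{0,\dots,k-1\}^2$ lies in $\Omega$. We write $\mathbf m_p$ for the patch of $\xi$ in this window.

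A network with $V$ channels has filters $\mathbf F^{(v)}\in\mathbb R^{k\times k}$ and head weights $\mathbf W^{(v)}=(\mathbf W^{(v)}_{c,p})_{c,p}$. With $\sigma=\max(0,\cdot)$, its activations and logits are
$$
\mathbf B^{(v)}_p=\sigma\big(\langle \mathbf F^{(v)},\mathbf m_p\rangle\big),\qquad f_c(\xi)=\sum_{v,p}\mathbf W^{(v)}_{c,p}\mathbf B^{(v)}_p,\qquad 0\le c<C .
$$
All norms are Euclidean. Weight decay penalizes
$$
R=\frac12\sum_v\Big(\|\mathbf F^{(v)}\|^2+\|\mathbf W^{(v)}\|^2\Big)\ \ge\ \sum_v\|\mathbf F^{(v)}\|\,\|\mathbf W^{(v)}\| . \tag{1}
$$
Equality can always be reached without changing the logits or the right-hand side. It suffices to rescale each channel, and to set to zero those with a zero filter or a zero head.

The *dead zone* consists of the pixels in rows $\ge1$. The *depth* of a cell is $d(p)=\sigma(\operatorname{row}(p))$. Thus $d(p)\ge1$ exactly when the whole window of $p$ is in the dead zone.

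**Definition 1 (Blind, masked and minimal networks).** A network is *blind* if its logits agree on any two images that agree outside the dead zone. It is *masked* if its head vanishes at every cell whose window meets the dead zone. It is *minimal* if no network, of any width, has the same logits on all images and a smaller $R$.

Any minimizer, over all widths, of a loss on the logits plus a positive multiple of $R$ is minimal.

### 2.2 Closed-form expressions

The derivative of $f_c$ with respect to $\mathbf B^{(v)}_p$ is $\mathbf W^{(v)}_{c,p}$. Hence the HiResCAM and LayerCAM maps of class $c$ are
$$
[\mathbf{HC}]_{c,p}=\sigma\Big(\sum_v\mathbf W^{(v)}_{c,p}\mathbf B^{(v)}_p\Big),\qquad [\mathbf{LC}]_{c,p}=\sum_v\sigma\big(\mathbf W^{(v)}_{c,p}\big)\mathbf B^{(v)}_p .
$$
For a nonzero map $\Lambda$, we use the metric of [3] before up-sampling:
$$
\mu(\Lambda)=\frac{\|(\Lambda_p)_{d(p)\ge1}\|}{\|\Lambda\|}\in[0,1].
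$$
To measure depth independently of the image, put $w_{c,p}=\sum_v(\mathbf W^{(v)}_{c,p})^2$. Both maps are at most $\sqrt{w_{c,p}}\,\|(\mathbf B^{(v)}_p)_v\|$ at cell $p$. The *size of the head* of class $c$ is $w_c=\sum_pw_{c,p}$. When $w_c>0$, we define
$$
\operatorname{reach}(c)=\Big(\frac1{w_c}\sum_pd(p)^2\,w_{c,p}\Big)^{1/2}.
$$

### 2.3 Theoretical analysis

Let $\Omega_n=\{-n(k-1),\dots,n(k-1)\}^2$, so that the dead zone is the lower half of the image. Mark the diagonal pixels $z_j=(j(k-1),j(k-1))$ for $|j|\le n$. For $-n\le j<n$, the point $z_j$ is also a cell, which we call a *diagonal cell*. Its window has $z_j$ and $z_{j+1}$ as opposite corners.

**Theorem 1 (Seeing through a learned wall).** *Let $k\ge2$, $C\ge3$, $r\in[1/2,1)$ and $\varepsilon>0$. For all large $n$, there are logits $f^\star$ on $[0,1]^{\Omega_n}$, computed by a masked network with five channels, and a set $\mathcal X$ of at most $14n+3C$ images, with the following property.*

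*Take any $V\ge4$ and any set of images containing $\mathcal X$. Among the $V$-channel networks that agree with $f^\star$ on this set, $R$ attains its minimum, and every minimizer satisfies the following.*

*(i) It is minimal and computes $f^\star$ on all images. In particular, it is blind.*

*(ii) For every image $\xi$, its HiResCAM and LayerCAM maps of class $0$ are within distance $\varepsilon$ of the map*
$$
\Gamma_{z_j}=r^j\,\sigma\big(\xi(z_j)-r\,\xi(z_{j+1})\big)\quad(0\le j<n),\qquad \Gamma_p=0\ \text{ at all other cells}.
$$

*(iii) On the white image $\xi\equiv1$, both maps of class $0$ have $\mu\ge r-\varepsilon$.*

*(iv) If $C\ge36$ and $r=1-3/\sqrt C$, then class $0$ has the largest head, it is the predicted class on the white image, and $\operatorname{reach}(0)\ge(k-1)\sqrt C/9$.*

*Moreover, for every $\omega>0$ there are targets on $\mathcal X$, within $O(\omega)$ of $f^\star$, for which the same networks are exactly the global minimizers of the squared loss plus $\omega R$.*

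Both layers are optimized, and neither additional channels nor additional correctly labeled images remove the effect. It is not specific to the white image. For any stationary random image, such as white noise, $\mathbb E[\Gamma_{z_j}^2]$ is proportional to $r^{2j}$ for $0\le j<n$.

On the white image, every method with global coefficients returns a constant map, which is either zero or has $\mu<1/\sqrt2$. So, for $r$ close to $1$, **HiResCAM does worse on this image than the methods it outperforms in [3].**

Weight sharing is essential. Suppose that each cell had its own filters. In a blind network, we could then erase all filter entries on dead pixels without changing the logits. A minimal blind network would have no activation at positive depth. With shared filters, the following weaker statement remains true.

**Theorem 2 (Limit on the depth).** *For any image size and any number of classes and channels, a blind minimal network satisfies*
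$$
\sum_{c,p}d(p)^2\,w_{c,p}\le4(k-1)^2\sum_cw_c .
$$

A class with the largest head holds at least a fraction $1/C$ of $\sum_cw_c$. The two theorems therefore match up to a constant.

**Corollary 1 (Worst-case reach).** *Fix $k\ge2$ and $C\ge36$. Over all image sizes and all nonzero blind minimal networks, the supremum of the reach of a class with the largest head lies between $\frac19(k-1)\sqrt C$ and $2(k-1)\sqrt C$.*

The analysis has three limitations. Theorem 1 concerns global minimizers with real-valued targets, and we do not prove that gradient descent finds them. Theorem 2 bounds the head, and through it the unnormalized maps, but it does not bound $\mu$ on a given image. Both theorems are restricted to the architecture of Section 2.1.

Theorem 1 is proved in Appendix C. Theorem 2 is proved in Appendix D, by a cutoff argument in the spirit of Caccioppoli's inequality.

## 3 The example

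The logit of class $0$ will be the value of the central pixel. Writing $x_j=\xi(z_j)$, we have
$$
x_0=\sum_{j=0}^{n-1}r^j(x_j-rx_{j+1})+r^nx_n .
$$
The other classes will require the edge detector $(1,-r)$. Once this detector is available, summing its responses through the dead zone is cheaper than opening a channel to read $x_0$. A second, lightly used detector absorbs the remainder $r^nx_n$.

### 3.1 Model

**Filters.** We identify $y\in\mathbb R^2$ with the filter whose top-left entry is $y_1$, whose bottom-right entry is $y_2$, and whose other entries vanish. For $x=(x_j)_{|j|\le n}$, put
$$
(y\star x)_j=y_1x_j+y_2x_{j+1}\qquad(-n\le j<n).
$$
Then $\|y\star x\|\le\sqrt2\,\|y\|\|x\|$. Let $\varphi_1=(1,-r)$ and $\varphi_2=(1,-1)$, and let $D_a$ be the matrix of $x\mapsto\varphi_a\star x$.

**Weights.** Let $\kappa_1=1$ and $\kappa_2=\eta$, where $\eta>0$ will be small. Define
$$
\mathcal L=\sum_{a=1}^2\kappa_aD_a^\top D_a,\qquad \lambda=\mathcal L^{-1}e_0,\qquad J^a=\kappa_aD_a\lambda,
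$$
where $e_0$ is the unit vector at index $0$. Lemma 1 shows that $\mathcal L$ is invertible. Put
$$
\gamma=\frac1{3\|\lambda\|},\qquad \rho_a=\frac{\kappa_a\|\varphi_a\|}{\gamma},
$$
so that $\|J^a\|\le\frac{\sqrt2}3\rho_a$. Split the other classes into $I_1=\{1,\dots,C-2\}$ and $I_2=\{C-1\}$, and define $b_a>0$ by
$$
|I_a|\,b_a^2+\|J^a\|^2=\rho_a^2 .
$$
For each $c\ge1$, choose a cell $q_c$ whose window avoids the dead zone. For large $n$, these cells can be taken distinct.

**The teacher.** The teacher network has four channels $(a,\pm)$, with filters $\pm\varphi_a$. The head $\mathbf U^{a,\pm}$ of channel $(a,\pm)$ is given by
$$
\mathbf U^{a,\pm}_{0,z_j}=\pm J^a_j,\qquad \mathbf U^{a,\pm}_{c,q_c}=b_a\quad(c\in I_a),
$$
and is zero elsewhere. Its norm is $\rho_a$. Since $\sigma(t)-\sigma(-t)=t$ and $\sigma(t)+\sigma(-t)=|t|$, the logits are
$$
f^\star_0(\xi)=\sum_a\langle J^a,D_ax\rangle=\langle\mathcal L\lambda,x\rangle=\xi(z_0),\qquad f^\star_c(\xi)=b_a\,|\langle\varphi_a,\mathbf m_{q_c}\rangle|\quad(c\in I_a). \tag{2}
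$$
The teacher is therefore blind. To obtain a masked network with the same logits, erase the weights of class $0$. Then add a fifth filter $(0,1)$, with weight $1$ for class $0$ at cell $z_{-1}$.

### 3.2 Proposed dataset

Let $u_a=\varphi_a/\|\varphi_a\|$, and let $u_a^\perp$ be the unit vector orthogonal to $u_a$ with positive entries. These entries lie in $[0.44,0.9]$. Put $\delta=(1-r)/10\le1/20$.

Let $\mathbf 1_z$ be the image equal to $1$ at $z$ and to $0$ elsewhere. Let $\xi[p,y]$ be the image equal to $y_1$ and $y_2$ at the top-left and bottom-right pixels of the window of $p$, and to $0$ elsewhere. The set $\mathcal X$ consists of:

- the images $\mathbf 1_{z_j}$, for $|j|\le n$;
- the three images $\xi[p,u_a^\perp+t\delta u_a]$, $t\in\{-1,0,1\}$, for every diagonal cell $p$ and $a\in\{1,2\}$;
- the same three images with $p=q_c$, for every $a$ and $c\in I_a$.

All pixel values are in $[0,1]$, and $|\mathcal X|\le(2n+1)+12n+3(C-1)$.

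### 3.3 Results

**Proposition 1 (Exact recovery of the teacher).** *Let $\eta>0$, $n\ge1$ and $V\ge4$. Among the $V$-channel networks that agree with $f^\star$ on a set containing $\mathcal X$, the minimum of $R$ is attained. Every minimizer is minimal, and has the same logits, HiResCAM maps and LayerCAM maps as the teacher on all images. Its head satisfies*
$$
w_{c,p}=\sum_{a,\pm}\frac{\gamma}{\kappa_a}\big(\mathbf U^{a,\pm}_{c,p}\big)^2. \tag{3}
$$
*There are also numbers $\nu_{c,\xi}$ such that, for every $\omega>0$, these networks are exactly the $V$-channel minimizers of*
$$
\frac12\sum_c\sum_{\xi\in\mathcal X}\big(f_c(\xi)-f_c^\star(\xi)-\omega\nu_{c,\xi}\big)^2+\omega R. \tag{4}
$$

The proof is in Appendix B. The maps of the classes $c\ge1$ vanish at positive depth. Taking differences between classes, which removes the softmax ambiguity of [9, 10], therefore leaves the scores of class $0$ behind the wall unchanged.

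## 4 Conclusion

The phenomenon found in [3] extends to methods with local coefficients. For a shallow CNN and a suitable regression task, every minimum-norm interpolant ignores the lower half of the image, and HiResCAM and LayerCAM highlight it. For the class with the largest head, the worst-case reach is of order $k\sqrt C$. Passing the test with masked weights thus does not certify that a method respects the regions a model ignores.

It remains open how the reach grows with the number of layers, and whether the effect is visible in networks trained on natural images.

## A Technical results

We extend finite vectors by zero to $\mathbb Z$. The symbol $\lim$ stands for $\lim_{\eta\to0}\lim_{n\to\infty}$, with $r$ fixed. Let $g_j=r^j$ for $j\ge0$, and $g_j=0$ for $j<0$.

**Lemma 1 (Limit of the teacher).** *The matrix $\mathcal L$ is invertible. In $\ell^2(\mathbb Z)$, we have $\lim J^1=g$ and $\lim\eta^{-1/2}J^2=0$. Moreover,*
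$$
\lim\|\lambda\|^2=\frac{1+r^2}{(1-r^2)^3}.
$$

*Proof.* For every $x$ and $-n\le j<n$,
$$
(1-r)x_{j+1}=(D_1x-D_2x)_j,\qquad(1-r)x_j=(D_1x-rD_2x)_j .
$$
Hence $\mathcal L$ is positive definite, with smallest eigenvalue bounded below in terms of $r$ and $\eta$ only. For $|j|<n$,
$$
(\mathcal Lx)_j=(1+r^2+2\eta)x_j-(r+\eta)(x_{j-1}+x_{j+1}).
$$
Since $1+r^2>2r$, there is a unique $s\in(0,1)$ with $(r+\eta)(s+1/s)=1+r^2+2\eta$. Put
$$
\lambda^\eta_j=\frac{s^{|j|+1}}{(r+\eta)(1-s^2)}\qquad(j\in\mathbb Z).
$$
Applying $\mathcal L$ to the restriction of $\lambda^\eta$ gives $e_0$, up to errors $O(s^n)$ at the two indices $\pm n$. Therefore $\lambda\to\lambda^\eta$ in $\ell^2(\mathbb Z)$ as $n\to\infty$.

As $\eta\to0$, we have $s\to r$. So $\lambda^\eta$ converges in $\ell^2(\mathbb Z)$ to $\lambda^0=(r^{|j|}/(1-r^2))_j$. This sequence has the stated norm, and $\lambda^0_j-r\lambda^0_{j+1}=g_j$ for all $j$. Finally, $\|\eta^{-1/2}J^2\|\le2\sqrt\eta\,\|\lambda\|$. ∎

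We now build the certificate. For a function $h$ on images, define the second difference
$$
K_{p,a}(h)=\frac{h(\xi[p,u_a^\perp+\delta u_a])+h(\xi[p,u_a^\perp-\delta u_a])-2h(\xi[p,u_a^\perp])}{\delta}.
$$
With absolute values taken entrywise, put
$$
T_0(h)=2\gamma\sum_{j=-n}^n\lambda_j\,h(\mathbf 1_{z_j})-\gamma\sum_{a=1}^2\sum_{j=-n}^{n-1}(|u_a|\star\lambda)_j\,K_{z_j,a}(h),
$$
$$
T_c(h)=\frac{b_a}{\rho_a}K_{q_c,a}(h)\qquad(c\in I_a).
$$
These linear functionals only evaluate $h$ on $\mathcal X$. For a filter $\mathbf F$, define the array
$$
G(\mathbf F)_{c,p}=T_c\big(\xi\mapsto\sigma(\langle\mathbf F,\mathbf m_p\rangle)\big).
$$
The map $G$ is positively homogeneous.

**Lemma 2 (Certificate).** *We have $G(\pm u_a)=\mathbf U^{a,\pm}/\rho_a$. Every filter satisfies $\|G(\mathbf F)\|\le\|\mathbf F\|$, with equality only if $\mathbf F$ is a multiple of $u_1$ or of $u_2$.*

*Proof.* Write $\mathbf F=y+\mathbf F'$, where $y\in\mathbb R^2$ holds the top-left and bottom-right entries and $\mathbf F'$ holds the others.

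**Second differences.** If $q\ne p$, the window of $q$ contains at most one of the two nonzero pixels of $\xi[p,\cdot]$. The activation at $q$ is then linear in these nonnegative pixel values, and $K_{p,a}$ annihilates it.

For $q=p$, use the identity $\sigma(t+t')+\sigma(t-t')-2\sigma(t)=\sigma(|t'|-|t|)$. It shows that $K_{p,a}$ maps the activation to
$$
\tau_a(y)=\sigma\Big(|\langle y,u_a\rangle|-\frac{|\langle y,u_a^\perp\rangle|}\delta\Big).
$$
If $\tau_a(y)>0$, the lines $\mathbb Ry$ and $\mathbb Ru_a$ make an angle smaller than $\delta$. The lines $\mathbb Ru_1$ and $\mathbb Ru_2$ make the angle $\arctan1-\arctan r\ge(1-r)/2=5\delta$. So at most one of $\tau_1(y)$ and $\tau_2(y)$ is nonzero.

**Entries of $G$.** For $c\in I_a$, only the cell $q_c$ contributes. This entry, and those of class $0$ at the diagonal cells, are
$$
G(\mathbf F)_{c,q_c}=\frac{b_a}{\rho_a}\tau_a(y),\qquad G(\mathbf F)_{0,z_j}=\gamma\Big(\Big(y+|y|-\sum_a\tau_a(y)|u_a|\Big)\star\lambda\Big)_j . \tag{5}
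$$
They depend on $y$ only.

The window of a non-diagonal cell $p$ contains at most one pixel $z_j$, which is neither its top-left nor its bottom-right pixel. If there is one, then $G(\mathbf F)_{0,p}=2\gamma\lambda_j\,\sigma(\mathbf F'_{z_j-p})$. Otherwise this entry is zero. Summing over $j$ and over the offsets $z_j-p$, and using $\gamma\|\lambda\|=1/3$, we get
$$
\|G(\mathbf F)\|^2\le\|G(y)\|^2+\tfrac49\|\mathbf F'\|^2. \tag{6}
$$
At $y=\pm u_a$ we have $\tau_a(y)=1$. Since $\gamma\,u_a\star\lambda=J^a/\rho_a$, Eq. (5) gives $G(\pm u_a)=\mathbf U^{a,\pm}/\rho_a$, which is a unit vector.

**Bounding $G(y)$.** Recall that $\gamma\|y'\star\lambda\|\le\frac{\sqrt2}3\|y'\|$ for all $y'\in\mathbb R^2$. If $\tau_1(y)=\tau_2(y)=0$, then Eq. (5) gives $\|G(y)\|\le\frac{2\sqrt2}3\|y\|$, and $\frac{2\sqrt2}3<1$.

Otherwise $\tau=\tau_a(y)>0$ for exactly one $a$. Choose $u\in\{\pm u_a\}$ with $\langle y,u\rangle>0$, and set $t=|\langle y,u_a^\perp\rangle|/\delta$. Then
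$$
\tau=\langle y,u\rangle-t,\qquad\|y-\tau u\|=t\sqrt{1+\delta^2}.
$$
In $G(y)-\tau G(u)$, the entries of the classes $c\ge1$ cancel. Those of class $0$ form the vector
$$
\gamma\big((y-\tau u)+(|y|-|\tau u|)\big)\star\lambda .
$$
Its norm is at most $\frac{2\sqrt2}3\,t\sqrt{1+\delta^2}\le0.95\,t$. Hence
$$
\|G(y)\|\le\tau+0.95\,t=\langle y,u\rangle-0.05\,t\le\|y\|,
$$
and equality forces $t=0$. Together with Eq. (6), this proves the lemma. ∎

## B Proof of Proposition 1

**Lower bound on the norm.** By linearity, Lemma 2 and Eq. (1), every network satisfies
$$
\sum_cT_c(f_c)=\sum_v\big\langle\mathbf W^{(v)},G(\mathbf F^{(v)})\big\rangle\le\sum_v\|\mathbf W^{(v)}\|\,\|\mathbf F^{(v)}\|\le R. \tag{7}
$$
If the network agrees with $f^\star$ on $\mathcal X$, the left-hand side equals its value for the teacher, which is
$$
S=2\sum_a\rho_a\|\varphi_a\|.
$$
After rescaling its channels and adding zero channels, the teacher has $R=S$. Thus the minimum is $S$ for every $V\ge4$, and every minimizer is minimal.

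**The case of equality.** For a minimizer, both inequalities in Eq. (7) are equalities. By Lemma 2, each nonzero channel then has a type $(a,\pm)$ and a scale $t_v>0$ such that
$$
\mathbf F^{(v)}=\pm t_vu_a,\qquad\mathbf W^{(v)}=t_v\,\mathbf U^{a,\pm}/\rho_a .
$$
Let $S_{a,\pm}$ be the sum of $t_v^2$ over the channels of type $(a,\pm)$. Take $c\in I_a$ and the training image $\xi[q_c,u_a^\perp\pm\delta u_a]$. On this image $f_c=S_{a,\pm}b_a\delta/\rho_a$, while $f_c^\star=b_a\|\varphi_a\|\delta$. Hence $S_{a,\pm}=\rho_a\|\varphi_a\|$.

It follows that, for every image, class and cell,
$$
\sum_{v\text{ of type }(a,\pm)}\mathbf W^{(v)}_{c,p}\mathbf B^{(v)}_p=\mathbf U^{a,\pm}_{c,p}\,\sigma\big(\pm\langle\varphi_a,\mathbf m_p\rangle\big).
$$
The same identity holds with $\sigma$ applied to the head weights on both sides. So the logits and both maps are those of the teacher. Eq. (3) follows from $S_{a,\pm}/\rho_a^2=\gamma/\kappa_a$.

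**Weight decay.** Define $\nu$ by $T_c(h)=\sum_{\xi\in\mathcal X}\nu_{c,\xi}h(\xi)$. Up to an additive constant, the objective (4) equals
$$
\frac12\sum_c\sum_{\xi\in\mathcal X}\big(f_c(\xi)-f^\star_c(\xi)\big)^2+\omega\Big(R-\sum_cT_c(f_c)\Big).
$$
By Eq. (7), both terms are nonnegative. They vanish together exactly when $f=f^\star$ on $\mathcal X$ and $R=S$. ∎

## C Proof of Theorem 1

Section 3 and Proposition 1 give the masked network, item (i), and the final assertion, for every $\eta$ and $n$. For the other items, we check finitely many strict inequalities in the limit of Lemma 1. They then hold together for some small $\eta$ and all large $n$.

**Items (ii) and (iii).** Both maps of class $0$ vanish outside the diagonal cells. With $x_j=\xi(z_j)$,
$$
[\mathbf{HC}]_{0,z_j}=\sigma\Big(\sum_aJ^a_j(D_ax)_j\Big),\qquad[\mathbf{LC}]_{0,z_j}=\sum_a\sigma\big(J^a_j(D_ax)_j\big).
$$
We have $\Gamma_{z_j}=\sigma(g_j(D_1x)_j)$ and $|(D_ax)_j|\le1$. Since $\sigma$ is $1$-Lipschitz, both maps are within $\|J^1-g\|+\|J^2\|$ of $\Gamma$. This bound does not depend on the image, and it tends to $0$.

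On the white image, both maps converge to $(1-r)g$ in $\ell^2(\mathbb Z)$. The cell $z_j$ has positive depth exactly when $j\ge1$. Hence $\lim\mu=r$.

**Item (iv): sizes of the heads.** Let $E=\|J^1\|^2+\|J^2\|^2/\eta$, so that $\lim E=1/(1-r^2)$. By Eq. (3),
$$
\frac{w_0}{2\gamma}=E,\qquad\frac{w_c}{2\gamma}=\frac{b_a^2}{\kappa_a}\le\frac{9\kappa_a\|\varphi_a\|^2\|\lambda\|^2}{|I_a|}\quad(c\in I_a).
$$
For $a=2$, the bound tends to $0$. For $a=1$, the bound divided by $E$ tends to
$$
\frac{1}{C-2}\Big(\frac{3(1+r^2)}{1-r^2}\Big)^2 .
$$
Since $1-r=3/\sqrt C$ and $r/(1+r)\ge1/3$,
$$
\frac{3(1+r^2)}{1-r^2}=\sqrt C\,\Big(1-\frac{r(1-r)}{1+r}\Big)\le\sqrt C-1 .
$$
As $(\sqrt C-1)^2<C-2$, class $0$ has the largest head.

**Item (iv): the prediction.** On the white image, Eq. (2) gives $f_0^\star=1$, $f^\star_{C-1}=0$, and $f^\star_c=(1-r)b_1$ for $c\in I_1$. We have just shown that $b_1^2<E$. Moreover,
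$$
\lim\,(1-r)^2E=\frac{1-r}{1+r}<1 .
$$
So class $0$ is predicted.

**Item (iv): the reach.** By Eq. (3), for any fixed $N<n$,
$$
\frac{\operatorname{reach}(0)^2}{(k-1)^2}\ge\frac1E\sum_{j=0}^Nj^2(J^1_j)^2 .
$$
The right-hand side tends to $(1-r^2)\sum_{j=0}^Nj^2r^{2j}$. Using $r^2\ge1/4$ and $1+r^2\ge(1+r)^2/2$, we bound the full series by
$$
(1-r^2)\sum_{j\ge0}j^2r^{2j}=\frac{r^2(1+r^2)}{(1-r^2)^2}\ge\frac1{8(1-r)^2}=\frac C{72}.
$$
It suffices to fix $N$ for which the partial sum exceeds $C/81$. ∎

## D Proof of Theorem 2

Call $\sum_v\|\mathbf F^{(v)}\|\|\mathbf W^{(v)}\|$ the *cost* of a network. By Eq. (1), a minimal network has $\|\mathbf F^{(v)}\|=\|\mathbf W^{(v)}\|$ for all $v$, and no network with the same logits has a smaller cost. Discard the zero channels. Every remaining filter has a positive entry, since otherwise its channel would never be active and could be removed.

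**What blindness implies.** Consider the linear forms $\ell_{v,p}(\xi)=\langle\mathbf F^{(v)},\mathbf m_p\rangle$. Put $\beta_v=1$ if $\mathbf F^{(v)}$ is nonnegative, and $\beta_v=1/2$ otherwise. On $[0,1]^\Omega$,
$$
\sigma(\ell_{v,p})=\beta_v\ell_{v,p}+(1-\beta_v)|\ell_{v,p}|.
$$
Partition the forms with $\beta_v=1/2$ into groups $\pi$ of proportional forms, and pick a representative $\ell_\pi$ of each group. Collecting terms gives
$$
f_c=\sum_{v,p}\beta_v\mathbf W^{(v)}_{c,p}\,\ell_{v,p}+\sum_\pi A_{c,\pi}|\ell_\pi| .
$$
Each $\ell_\pi$ has coefficients of both signs, so its kernel meets the open cube $(0,1)^\Omega$. These kernels are distinct hyperplanes. Each of them therefore contains a point of the open cube that lies on no other.

Suppose that $\ell_\pi$ involves a dead pixel $z$. At such a point, the derivative of $f_c$ with respect to $\xi(z)$ jumps by $2A_{c,\pi}|\ell_\pi(\mathbf 1_z)|$. Blindness forces $A_{c,\pi}=0$.

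The second sum thus involves no dead pixel. By blindness, neither does the first:
$$
\sum_{v,p}\beta_v\mathbf W^{(v)}_{c,p}\,\ell_{v,p}(\mathbf 1_z)=0\qquad\text{for every dead pixel }z. \tag{8}
$$

**A cutoff.** Let $t_{v,p}$ be the smallest row of a pixel involved in $\ell_{v,p}$. It is constant on each group $\pi$. Put $\chi(t)=\sigma(t)^2$, so that $\chi(t_{v,p})\ge d(p)^2$. Define
$$
\psi_c=\sum_{v,p}\chi(t_{v,p})\,\mathbf W^{(v)}_{c,p}\,\sigma(\ell_{v,p}),\qquad N_v^2=\sum_{c,p}\chi(t_{v,p})\big(\mathbf W^{(v)}_{c,p}\big)^2 .
$$
A group on which $\chi(t_{v,p})\ne0$ involves a dead pixel, and so has $A_{c,\pi}=0$. Hence the absolute values cancel in $\psi_c$, which is linear.

The quantity $\chi(\operatorname{row}(z)-k+1)$ is nonzero only for dead pixels. By Eq. (8), we can therefore write
$$
\psi_c(\xi)=\sum_{v,p}\beta_v\mathbf W^{(v)}_{c,p}\sum_z\Big(\chi(t_{v,p})-\chi(\operatorname{row}(z)-k+1)\Big)\,\ell_{v,p}(\mathbf 1_z)\,\xi(z).
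$$

**A cheap network for $\psi$.** Write $t=t_{v,p}$. A pixel involved in $\ell_{v,p}$ lies in row $t+j$ for some $0\le j\le k-1$, and
$$
\chi(t)-\chi(t+j-k+1)=\sum_{i=1}^{k-1-j}\Delta_i(t),\qquad\Delta_i(t)=\chi(t-i+1)-\chi(t-i)\in[0,2\sigma(t)].
$$
Number the rows of $\mathbf F^{(v)}$ by $j=0,1,\dots$, starting from its first nonzero row. For $1\le i\le k-1$, let $\mathbf F^{(v,i)}$ be obtained from $\mathbf F^{(v)}$ by setting to zero the rows with $j>k-1-i$. Then
$$
\psi_c(\xi)=\sum_v\sum_{i=1}^{k-1}\sum_p\Delta_i(t_{v,p})\,\mathbf W^{(v)}_{c,p}\;\beta_v\langle\mathbf F^{(v,i)},\mathbf m_p\rangle .
$$
If $\beta_v=1$, the factor $\beta_v\langle\mathbf F^{(v,i)},\mathbf m_p\rangle$ is the activation of the nonnegative filter $\mathbf F^{(v,i)}$. If $\beta_v=1/2$, it is half the difference of the activations of the two filters $\pm\mathbf F^{(v,i)}$. In both cases, the term $(v,i)$ is computed by channels of total cost at most $2\|\mathbf F^{(v)}\|N_v$. So $\psi$ is computed by a network of cost at most
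$$
2(k-1)\sum_v\|\mathbf F^{(v)}\|N_v .
$$

**Using minimality.** Let $\zeta>0$. Multiply each $\mathbf W^{(v)}_{c,p}$ by $1-\zeta\chi(t_{v,p})$, which subtracts $\zeta\psi$ from the logits. Then append the network for $\psi$, with its head multiplied by $\zeta$. This restores the logits.

The norm of the head of channel $v$ has become
$$
\|\mathbf W^{(v)}\|-\zeta\,\frac{N_v^2}{\|\mathbf W^{(v)}\|}+O(\zeta^2).
$$
The total cost cannot have decreased, and $\|\mathbf F^{(v)}\|=\|\mathbf W^{(v)}\|$. Letting $\zeta\to0$ and applying the Cauchy–Schwarz inequality, we obtain
$$
\sum_vN_v^2\le2(k-1)\sum_v\|\mathbf W^{(v)}\|N_v\le2(k-1)\Big(\sum_cw_c\Big)^{1/2}\Big(\sum_vN_v^2\Big)^{1/2}.
$$
Therefore
$$
\sum_{c,p}d(p)^2w_{c,p}\le\sum_vN_v^2\le4(k-1)^2\sum_cw_c .\qquad\blacksquare
$$
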